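# VARIABLE SELECTION FOR CURRENT STATUS DATA UNDER THE ADDITIVE HAZARDS MODEL WHEN THE COVARIATES ARE OBSERVED ONLY ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive Lasso of Zhang and Wang [1] for current status data uses the whole path of a time-dependent covariate, although each subject is examined only once. We ask what can be estimated and selected under the additive hazards model if the covariates, too, are seen only at that examination. The covariates are bounded and fixed in number, and monitoring is independent within finitely many baseline groups. First let the paths be unrestricted, the hazard bounded away from zero, and the monitoring densities positive and Lipschitz. Then the coefficients are identified if and only if the between-group differences of the mean covariate curves of event-free subjects are linearly independent. In that case a closed-form estimator is root-$n$ consistent and efficient, and its adaptive Lasso version has the oracle property. Next let there be at least two covariates, with $\alpha$-Hölder paths and nonsingular initial covariance, and assume no group differences. We find the minimax rate of estimation and selection for every continuous monitoring distribution. It is $n^{-\alpha/(2\alpha+2)}$ when the monitoring density is bounded away from zero and infinity near the origin. Consistent selection over this class is impossible when monitoring starts at a positive time.

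**Keywords:** Additive hazards model; current status data; time-dependent covariates; adaptive Lasso; semiparametric efficiency; minimax rate

**2010 MR Subject Classification:** 62N02; 62G20; 62J07

## 1 Introduction

In a current status study, each subject is examined at a single time $C$, and one learns whether the failure time $T$ has passed. Carcinogenicity experiments and cross-sectional surveys are standard examples. Lin, Oakes and Ying [2] gave a partial likelihood for such data under the additive hazards model $\lambda_0(t)+\beta_0'Z(t)$. Efficient estimation was studied by Ghosh [3] and by Martinussen and Scheike [4]. Zhang and Wang [1] selected covariates by adding the adaptive Lasso penalty of Zou [5] to the partial likelihood.

In [1, 2], a time-dependent covariate enters through $Z^*(C)=\int_0^C Z(s)ds$. The linear regression method of Andrews, van der Laan and Robins [6] also uses the path up to $C$. A single examination, however, shows $Z(C)$ and not its history. For instance, the application in [1] enters the body weight change of a mouse as a fixed covariate, although weight evolves throughout the study.

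Incompletely observed covariates have mostly been studied with known event times. Cao et al. [7] and Sun, Cao and Chen [8] used kernel weights under the proportional and additive hazards models, with rates slower than root-$n$. Li et al. [9] smoothed covariates across subjects for recurrent event data. For interval-censored data one can model the trajectory jointly with the failure time (see, for example, [10]). We know of no theory for the case in which there is no event time, no repeated measurement and no trajectory model.

This paper studies that case, for bounded covariates of fixed dimension $p$ and monitoring that is independent within baseline groups. There are two regimes.

1. With unrestricted paths, the information comes from differences between groups. We find the exact identified set. Under a rank condition and mild conditions on the hazard and the monitoring densities, we obtain the efficiency bound and attain it. No continuity of the paths is needed, and two groups can suffice for any $p$.
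2. With Hölder paths and no assumed group differences, the information comes from the earliest examinations. For $p\ge2$ and a nonsingular initial covariance, we find the minimax rate. Even for Lipschitz paths and uniform monitoring it is only $n^{-1/4}$.

Several ingredients are classical. The hazard in a group is the mean hazard of its survivors (Yashin and Arjas [11]). Regression on group means underlies aggregate data studies (Prentice and Sheppard [12]) and pseudo-panels (Deaton [13]). Our penalty step is the least squares approximation of Wang and Leng [14]. Weinreb et al. [15] stressed that snapshots of a population do not reveal rotation. Our lower bound uses rotations that are also invisible in the event status.

Section 2 gives the model and the identified set. Section 3 develops the efficient estimator and the adaptive Lasso. Section 4 treats selection without group differences, Section 5 describes the computation, and Section 6 concludes.

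## 2 Notations and Models

### 2.1 Covariates Observed Once

Let $W\in\{1,\dots,K\}$ be a baseline group, such as dose or sex. Let $Z(t)$, $0\le t\le\tau$, be a bounded $p$-dimensional process. We work with a filtration $(\mathcal F_t)$ in which $W$ is known at time 0 and $Z$ is progressively measurable. The failure time $T>0$ has hazard

$$\lambda_0(t)+\beta_0'Z(t)\ \ge 0, \tag{2.1}$$

where $\lambda_0$ is an unknown bounded measurable function. This means that

$$I(T\le t)-\int_0^tI(T\ge s)\{\lambda_0(s)+\beta_0'Z(s)\}ds$$

is a martingale. The group may influence the paths in any way, but it acts on the hazard only through $Z$. Functions of $W$ may be included in $Z$, and $Z$ may react to the failure.

The monitoring time $C\in(0,\tau]$ is independent of $(T,Z)$ given $W$. With $\delta=I(T\ge C)$ as in [1], the data are $n$ independent copies of

$$O=(W,\ C,\ \delta,\ Z(C)).$$

Let $S_w(t)=P(T\ge t\mid W=w)$. Given $W=w$, let $Q_{w,t}$ and $\bar Q_{w,t}$ be the laws of $Z(t)$ conditional on $T\ge t$ and on $T<t$. These are also the conditional laws of $Z(C)$ given $W=w$, $C=t$ and $\delta=1$ or $0$. Similarly, $S_w(t)=E(\delta\mid W=w,C=t)$. Put

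$$m_w(t)=\int z\,Q_{w,t}(dz),\qquad x_w(t)=\int_0^tm_w(s)ds.$$

Taking expectations in the martingale gives $S_w(t)=1-\int_0^tS_w(\lambda_0+\beta_0'm_w)ds$. Hence, with $\Lambda_0(t)=\int_0^t\lambda_0$,

$$-\log S_w(t)=\Lambda_0(t)+\beta_0'x_w(t),\qquad w=1,\dots,K. \tag{2.2}$$

Define the subspace

$$\mathcal N=\{v\in R^p:\ v'm_1(t)=\dots=v'm_K(t)\text{ for almost all }t\}.$$

Sections 2 and 3 use the following conditions.

**(C1)** For some $c_0>0$, $\lambda_0(t)+\beta_0'z\ge c_0$ for $Q_{w,t}$-almost all $z$, all $w$ and almost all $t$.

**(C2)** $P(W=w,C\in dt)=g_w(t)dt$, where each $g_w$ is positive and Lipschitz on $[0,\tau]$.

**(C3)** $\mathcal N=\{0\}$.

Treating $Z(C)$ as a fixed covariate can fail in a way that no goodness-of-fit test detects.

**Example 2.1** Identify $R^2$ with the complex plane, and let $\Xi$ be uniform on the unit circle. Let $Z(t)=e^{\mathrm i\log t}\,\Xi$ for $t>0$, and let the hazard given $\Xi$ be $2+Z_1(t)$. Then $\beta_0=(1,0)'$. Since $\int_0^tZ(s)ds=tZ(t)/(1+\mathrm i)$,

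$$P\{T\ge t\mid Z(t)\}=\exp[-2t-t\{Z_1(t)+Z_2(t)\}/2].$$

The data have exactly the law that constant covariates with coefficients $(1/2,1/2)'$ would produce. Every selection rule that is consistent for constant covariates therefore keeps the irrelevant variable $Z_2$.

### 2.2 Identifiability

We first show that (2.2) and positivity are the only restrictions that the model places on the data.

**Lemma 2.1** Let $b\in R^p$, let $\lambda$ be bounded and measurable, and let $Q_{w,t}$, $\bar Q_{w,t}$ be arbitrary probability kernels on a bounded subset of $R^p$. Assume that $\lambda(t)+b'z\ge0$ for $Q_{w,t}$-almost all $z$, all $w$ and almost all $t$. Then some pair $(T,Z)$ follows model (2.1) with parameters $(\lambda,b)$ and has these kernels as its conditional laws.

**Proof** Fix $w$ and suppress it. Every probability kernel on $R^p$ is the image of the uniform law on $[0,1]$ under a jointly measurable map ([16], Lemma 3.22). Let $q_t(r)$ and $\bar q_t(r)$ be bounded maps of this kind for $Q_t$ and $\bar Q_t$. Put

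$$f_t(r)=\lambda(t)+b'q_t(r),\qquad \bar f_t=\int_0^1f_t(r)dr,\qquad S(t)=\exp\Big(-\int_0^t\bar f_sds\Big).$$

Consider the differential equation

$$\frac{d}{dt}r_t(u)=-\int_0^{r_t(u)}\{f_t(r)-\bar f_t\}dr,\qquad r_0(u)=u\in[0,1].$$

Its right side is measurable in $t$, uniformly Lipschitz in the state, and zero at the states 0 and 1. It therefore has a unique flow, and each $r_t$ is an increasing bi-Lipschitz bijection of $[0,1]$.

Let $\nu_t$ be the measure with distribution function $u\mapsto S(t)r_t(u)$. For each $u$ and almost all $t$,

$$\frac d{dt}\nu_t[0,u]=-S(t)\int_0^{r_t(u)}f_t(r)dr=-\int_{[0,u]}f_t(r_t(u'))\,\nu_t(du').$$

By Gronwall's inequality in total variation, this linear equation has only one bounded solution starting from Lebesgue measure. Thus

$$\nu_t(du)=\exp\Big\{-\int_0^tf_s(r_s(u))ds\Big\}du.$$

Take independent uniform variables $U,\bar U$. Given them, let $T$ have hazard $f_t(r_t(U))$, which is nonnegative almost everywhere. Set $Z(t)=q_t(r_t(U))$ for $t\le T$ and $Z(t)=\bar q_t(\bar U)$ for $t>T$. Model (2.1) holds in the filtration generated by $W,U,\bar U$ and the failure process.

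Finally, $P(U\in du,T\ge t)=\nu_t(du)$. So $r_t(U)$ is uniform given $T\ge t$, and $Z(t)$ has the required conditional laws. ∎

**Theorem 2.1** Assume (C2). A vector $b$ is the coefficient of some model that gives the same law of $O$ if and only if $b-\beta_0\in\mathcal N$ and

$$\lambda_0(t)+\beta_0'z+(b-\beta_0)'\{z-m_1(t)\}\ge0 \tag{2.3}$$

for $Q_{w,t}$-almost all $z$, all $w$ and almost all $t$. If (C1) also holds, then $a'\beta_0$ is identified if and only if $a\perp\mathcal N$. In particular, $\beta_0$ is then identified if and only if (C3) holds.

**Proof** Suppose that a model with parameters $(\lambda,b)$ gives the same law of $O$. It has the same $S_w$ and, for almost all $t$, the same $Q_{w,t}$. Differentiating (2.2) gives $\lambda+b'm_w=\lambda_0+\beta_0'm_w$ for every $w$. Hence $b-\beta_0\in\mathcal N$ and $\lambda=\lambda_0-(b-\beta_0)'m_1$. Nonnegativity of the hazard is then (2.3).

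Conversely, define $\lambda$ by this formula and apply Lemma 2.1 to the true kernels. By (2.2), the resulting model has the same $S_w$, and hence the same law of $O$.

Under (C1), inequality (2.3) holds for all $b$ near $\beta_0$. This proves the remaining statements. ∎

**Remark** Condition (C3) concerns curves, so it does not require $K>p$. Suppose that the paths in group 2 are distributed as those in group 1 plus $d(t)=(1,t,\dots,t^{p-1})'$, and that the hazard given the whole path is (2.1). The shift changes every hazard by the same amount. Thus $m_2-m_1=d$, and (C3) holds with two groups.

## 3 Adaptive Lasso Estimation Procedure

We estimate both sides of (2.2) on a fine grid and then regress on a coarse one. Let

$$M=\lceil\log n\rceil,\qquad J=M\lceil n^{2/3}/M\rceil,\qquad \Delta=\tau/J,\qquad \mathcal T_j=((j-1)\Delta,j\Delta].$$

Cell $(w,j)$ consists of the $n_{wj}$ subjects with $W_i=w$ and $C_i\in\mathcal T_j$. Of these, $d_{wj}$ have $\delta_i=1$. Write $Z_i$ for $Z_i(C_i)$, and define

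$$\hat y_{wj}=\sum_{k=d_{wj}+1}^{n_{wj}}\frac1k,\qquad \hat m_{wj}=\frac1{d_{wj}}\sum_{i\in(w,j)}\delta_iZ_i,$$

with $\hat m_{wj}=0$ if $d_{wj}=0$. The harmonic sum has the Nelson–Aalen form. We use it because it estimates the negative logarithm of a binomial probability with exponentially small bias.

Collect these quantities in $J$-vectors $\hat y_w$ and $J\times p$ matrices $\hat m_w$. Let $A$ be the $M\times J$ matrix that averages over $M$ consecutive blocks of equal length. Let $L$ be the $J\times J$ matrix with $\Delta$ on and below the diagonal and zero elsewhere. Stack the vectors $A(\hat y_w-\hat y_1)$, $w=2,\dots,K$, to form $\hat Y$. Stack the matrices $AL(\hat m_w-\hat m_1)$ to form $\hat X$.

Let $\hat\beta^{(0)}$ be the ordinary least squares coefficient of $\hat Y$ on $\hat X$. Let $\hat\varsigma_{wj}^2$ be the empirical variance of $\hat\beta^{(0)\prime}Z_i$ among the event-free subjects in cell $(w,j)$. Put

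$$\hat\Gamma_w=A\left\{\mathrm{diag}_j\Big(\frac n{d_{wj}}-\frac n{n_{wj}}\Big)+L\,\mathrm{diag}_j\Big(\frac{n\hat\varsigma^2_{wj}}{d_{wj}}\Big)L'\right\}A'.$$

Let $\hat\Gamma$ have $(w,w')$ block $\hat\Gamma_1+I(w=w')\hat\Gamma_w$, for $2\le w,w'\le K$. The unpenalized estimator is

$$\tilde\beta=\hat\Omega^{-1}\hat X'\hat\Gamma^{-1}\hat Y,\qquad\hat\Omega=\hat X'\hat\Gamma^{-1}\hat X. \tag{3.1}$$

The adaptive Lasso estimator is

$$\hat\beta_n=\arg\min_b\Big\{\tfrac12(\hat Y-\hat Xb)'\hat\Gamma^{-1}(\hat Y-\hat Xb)+\kappa_n\sum_{j=1}^p|b_j|/|\tilde\beta_j|\Big\}. \tag{3.2}$$

Under (C1)–(C3), the proof below shows that these are well defined with probability tending to 1. Otherwise they may be set to zero.

We next define the information matrix. Let $\sigma_w^2(t)$ be the variance of $\beta_0'z$ under $Q_{w,t}$. Let $\mathcal H$ consist of the functions $\phi=(\phi_1,\dots,\phi_K)$ with $\sum_w\phi_w=0$ and $\int_0^\tau t\phi_w^2dt<\infty$. Write $\Phi_w(t)=\int_t^\tau\phi_w$, and set

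$$\|\phi\|_{\mathcal H}^2=\sum_w\int_0^\tau\frac{(1-S_w)\phi_w^2+\sigma_w^2\Phi_w^2}{g_wS_w}\,dt,\qquad x(\phi)=\sum_w\int_0^\tau\phi_wx_w\,dt.$$

By (C1), boundedness and the Cauchy–Schwarz inequality,

$$1-S_w(t)\asymp t,\qquad x_w(t)=O(t),\qquad \Phi_w(t)^2\le\log(\tau/t)\int_0^\tau s\phi_w(s)^2ds. \tag{3.3}$$

Thus $\|\phi\|^2_{\mathcal H}\asymp\sum_w\int t\phi_w^2dt$. So $\mathcal H$ is a Hilbert space, and $x(\cdot)$ is a bounded linear map. By the Riesz theorem,

$$v'\Omega v=\sup_{0\ne\phi\in\mathcal H}\frac{\{v'x(\phi)\}^2}{\|\phi\|_{\mathcal H}^2} \tag{3.4}$$

defines a nonnegative definite matrix $\Omega$. Its null space is $\mathcal N$.

**Theorem 3.1** Assume (C1)–(C3). Then $\hat\Omega\to\Omega$ in probability, and $\sqrt n(\tilde\beta-\beta_0)\to N(0,\Omega^{-1})$ in distribution.

**Proof** The symbols $\tilde O$ and $\tilde O_p$ ignore powers of $\log n$. Since $M=O(\log n)$, the choice of norm for vectors of length $(K-1)M$ does not affect such bounds.

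Let $\pi_{wj}$ be the probability of cell $(w,j)$, and let $s_{wj}$ be the conditional probability of $\delta=1$ in it. Given the cell and $\delta=1$, let $\mu_{wj}$ be the mean of $Z(C)$ and $\varsigma_{wj}^2$ the variance of $\beta_0'Z(C)$. Define $X$ like $\hat X$, with $\mu_{wj}$ in place of $\hat m_{wj}$. Define $\Gamma$ like $\hat\Gamma$, with diagonal entries $(1-s_{wj})/(\pi_{wj}s_{wj})$ and $\varsigma^2_{wj}/(\pi_{wj}s_{wj})$.

*Step 1. Discretization.* The functions $g_w$ and $S_w$ are Lipschitz and bounded away from zero, and $m_w$ is bounded. Hence, uniformly in $j$ and $t\in\mathcal T_j$,

$$\frac{\pi_{wj}}\Delta=g_w(t)+O(\Delta),\qquad s_{wj}=S_w(t)+O(\Delta),\qquad\mu_{wj}=\frac1\Delta\int_{\mathcal T_j}m_w+O(\Delta).$$

It follows that $\Delta\sum_{k\le j}\mu_{wk}=x_w(t)+O(\Delta)$. By (2.2),

$$-\log s_{wj}-\Delta\sum_{k\le j}\beta_0'\mu_{wk}=\Lambda_0(j\Delta)+O(\Delta). \tag{3.5}$$

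The same averaging applies to second moments. Interval averages of a bounded function converge to it in $L^1$. So the step function $\varsigma_w^2(t)=\varsigma^2_{wj}$, $t\in\mathcal T_j$, is uniformly bounded and converges to $\sigma_w^2$ in $L^1$.

*Step 2. The information matrix.* For $u=(u_2',\dots,u_K')'\in R^{(K-1)M}$, put $u_1=-\sum_{w\ge2}u_w$. Let $\phi_w$ equal $Mu_{wl}/\tau$ on the $l$-th of $M$ equal subintervals of $(0,\tau]$. The $j$-th entries of $A'u_w$ and $L'A'u_w$ are $\Delta\phi_w(j\Delta)$ and $\Delta\Phi_w((j-1)\Delta)$. Therefore

$$u'\Gamma u=\sum_{w,j}\frac{\Delta^2}{\pi_{wj}s_{wj}}\Big\{(1-s_{wj})\phi_w(j\Delta)^2+\varsigma_{wj}^2\Phi_w((j-1)\Delta)^2\Big\}.$$

Let $\|\phi\|_2$ be the unweighted $L^2$ norm. For these step functions,

$$\|\phi\|_2^2\asymp M\|u\|^2,\qquad \|\phi\|_2^2/M\lesssim\|\phi\|^2_{\mathcal H}\lesssim\|\phi\|_2^2.$$

Also, $\Phi_w$ varies by at most $\sqrt\Delta\|\phi\|_2$ on each $\mathcal T_j$. Step 1 and (3.3) give, uniformly in $u$,

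$$\big|u'\Gamma u-\|\phi\|_{\mathcal H}^2\big|\lesssim\sqrt\Delta\,\|\phi\|_2^2+\|\phi\|^2_{\mathcal H}\sum_w\int_0^\tau\log(\tau/t)\,|\varsigma_w^2-\sigma_w^2|\,dt=o(1)\|\phi\|_{\mathcal H}^2,$$

$$\|X'u-x(\phi)\|\lesssim\Delta\|\phi\|_2=o(1)\|\phi\|_{\mathcal H}.$$

In particular, $\|\Gamma\|=O(M)$ and $\|\Gamma^{-1}\|=O(1)$.

Continuous functions are dense in $\mathcal H$, and each is a uniform limit of these step functions as $M\to\infty$. Since $v'X'\Gamma^{-1}Xv=\sup_u(v'X'u)^2/u'\Gamma u$, comparison with (3.4) yields

$$X'\Gamma^{-1}X\to\Omega. \tag{3.6}$$

By (C3), $\Omega$ is nonsingular. Hence also $\|(X'X)^{-1}\|=O(1)$.

*Step 3. Linearization.* Suppress the cell indices and define

$$\xi=-\frac1{n\pi s}\sum_{i\in\text{cell}}(\delta_i-s),\qquad\zeta=\frac1{n\pi s}\sum_{i\in\text{cell}}\delta_i(Z_i-\mu),$$

$$\rho^y=\hat y+\log s-\xi,\qquad\rho^m=\hat m-\mu-\zeta.$$

By Bernstein's inequality, with probability tending to 1 every cell count $N$ satisfies $N/(n\pi)=1+O(n^{-1/6}\log n)$. Condition on an assignment of subjects to cells with this property. The cells are then independent, $N\asymp n^{1/3}$, and $d$ is binomial with parameters $(N,s)$.

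Using $\sum_{k\le d}1/k=\int_0^1(1-x^d)/(1-x)\,dx$, we obtain

$$E\hat y=\sum_{k=1}^N\frac{(1-s)^k}k,\qquad E\hat m=\{1-(1-s)^N\}\mu.$$

Both $\xi$ and $\zeta$ have conditional mean zero. Thus the conditional means of $\rho^y$ and $\rho^m$ are $O(e^{-cN})$ for some $c>0$.

On the event $d\ge Ns/2$ we have $\hat y=-\log(d/N)+O(1/N)$. Hence

$$\rho^y=O\big\{(d/N-s)^2+N^{-1}+|d/N-s|\,n^{-1/6}\log n\big\}.$$

On the same event, $\rho^m=\{d^{-1}-(n\pi s)^{-1}\}\sum\delta_i(Z_i-\mu)$. Its second moment given $d$ is $O\{(d-n\pi s)^2/N^3\}$. The complementary event has probability $O(e^{-cN})$, and there both remainders are $O(\log n)$. So both remainders have conditional second moment $\tilde O(N^{-2})=\tilde O(n^{-2/3})$.

The entries of $A$ and $AL$ are $O(M/J)$. By independence, every coordinate of $A\rho_w^y$ and $AL\rho^m_w$ has conditional second moment $\tilde O(J^{-1}n^{-2/3})=\tilde O(n^{-4/3})$. The baseline term in (3.5) cancels between groups. We conclude that

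$$\hat Y-\hat X\beta_0=\frac1n\sum_{i=1}^n\psi_{ni}+\tilde O_p(n^{-2/3}),\qquad\hat X-X=\tilde O_p(n^{-1/2}), \tag{3.7}$$

where the average stacks the vectors $A(\xi_w-L\zeta_w\beta_0)-A(\xi_1-L\zeta_1\beta_0)$.

The $\psi_{ni}$ are independent and identically distributed, centered, and of size $\tilde O(1)$. Terms from different cells are uncorrelated. Within a cell, $(\delta-s)\delta(Z-\mu)$ has mean zero. Hence $\mathrm{Var}(\psi_{ni})=\Gamma$.

*Step 4. The estimated weights.* By (3.7), $\hat\beta^{(0)}-\beta_0=\tilde O_p(n^{-1/2})$. Bernstein's inequality and a union bound show that, uniformly over cells, the ratios $n_{wj}/(n\pi_{wj})$ and $d_{wj}/(n\pi_{wj}s_{wj})$ are $1+\tilde O_p(n^{-1/6})$. The first and second empirical moments of the event-free $Z_i$ have errors of the same order.

The diagonal entries in $\hat\Gamma_w$ therefore have errors $\tilde O_p(Jn^{-1/6})$. Since $\|A\|^2=M/J$ and $\|L\|\le\tau$, we get $\hat\Gamma-\Gamma=\tilde O_p(n^{-1/6})$. Together with (3.6) and (3.7), this gives $\hat\Omega\to\Omega$ and

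$$\sqrt n\,\hat\Omega(\tilde\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^nX'\Gamma^{-1}\psi_{ni}+\tilde O_p(n^{-1/6}).$$

The summands are $\tilde O(1)$, and their covariance tends to $\Omega$. Lindeberg's theorem completes the proof. ∎

The next theorem shows that this variance is optimal when the paths are unrestricted.

**Theorem 3.2** Assume (C1)–(C3). For every $v\in R^p$ and $\varepsilon>0$, the model contains a submodel $\{P_\epsilon\}$ through the true law of $O$ with the following properties.

(1) It is differentiable in quadratic mean, its coefficient is $\beta_0+\epsilon v$, and its Fisher information is at most $v'\Omega v+\varepsilon$.

(2) If $\epsilon_n=O(n^{-1/2})$, then $\sqrt n(\tilde\beta-\beta_0-\epsilon_nv)\to N(0,\Omega^{-1})$ under $P_{\epsilon_n}$.

Consequently, no regular estimator of $a'\beta_0$ has asymptotic variance below $a'\Omega^{-1}a$.

**Proof** (1) Let $\phi^*\in\mathcal H$ represent the functional $v'x(\cdot)$, so that $\|\phi^*\|_{\mathcal H}^2=v'\Omega v$. Put $k_w^*=-\Phi_w^*/(g_wS_w)$, which lies in $L^2(dt)$ by (3.3). For bounded $\phi\in\mathcal H$, Fubini's theorem turns the equation $\langle\phi^*,\phi\rangle_{\mathcal H}=v'x(\phi)$ into

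$$\sum_w\int_0^\tau\phi_w(t)\left\{\frac{(1-S_w)\phi_w^*}{g_wS_w}(t)-\int_0^t\sigma_w^2k_w^*\,ds-v'x_w(t)\right\}dt=0.$$

The only constraint on such $\phi$ is $\sum_w\phi_w=0$. So the expression in braces is a function $\eta^*(t)$ that does not depend on $w$. Each of its three terms lies in $L^2(dt/t)$.

For $\eta\in L^2(dt/t)$ and $k_1,\dots,k_K\in L^2(dt)$, define

$$D_w(t)=\eta(t)+v'x_w(t)+\int_0^t\sigma_w^2k_w\,ds,\qquad F(\eta,k)=\sum_w\int_0^\tau g_wS_w\Big\{\frac{D_w^2}{1-S_w}+\sigma_w^2k_w^2\Big\}dt.$$

The functional $F$ is continuous, and substitution gives $F(\eta^*,k^*)=\|\phi^*\|^2_{\mathcal H}$. Choose a smooth $\eta$ with compact support in $(0,\tau)$, and bounded $k_w$, such that $F(\eta,k)\le v'\Omega v+\varepsilon$.

Keep $g_w$ and $\bar Q_{w,t}$ fixed. Take the coefficient $\beta_0+\epsilon v$, the baseline hazard $\lambda_0+\epsilon\,d\eta/dt$, and the kernels

$$Q^\epsilon_{w,t}(dz)=\big[1+\epsilon k_w(t)\beta_0'\{z-m_w(t)\}\big]Q_{w,t}(dz).$$

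For small $|\epsilon|$, condition (C1) and Lemma 2.1 show that these define a law $P_\epsilon$ in the model. By (2.2),

$$-\log S_w^\epsilon(t)=-\log S_w(t)+\epsilon D_w(t)+O(\epsilon^2t),\qquad D_w(t)=O(t).$$

Since $1-S_w(t)\asymp t$, we have $dP_\epsilon/dP_0=1+\epsilon\dot l+O(\epsilon^2)$ uniformly. Here the score is the bounded function

$$\dot l=-D_W(C)\frac{\delta-S_W(C)}{1-S_W(C)}+\delta\,k_W(C)\,\beta_0'\{Z(C)-m_W(C)\}.$$

Its two terms are uncorrelated, and $E\dot l^2=F(\eta,k)$. This proves (1).

(2) Under $P_{\epsilon_n}$, the quantities $s_{wj}$, $\mu_{wj}$ and $\varsigma_{wj}^2$ change by $O(\epsilon_n)$. Thus $X$ and $\Gamma$ change by $\tilde O(\epsilon_n)$, and (3.6) still holds. The bounds (3.5) and (3.7), and those in Step 4, depend only on constants that are uniform for small $|\epsilon|$. The proof of Theorem 3.1 therefore applies.

Finally, take $v=\Omega^{-1}a$. By Hájek's convolution theorem ([17], Theorem 8.8), a regular estimator of $a'\beta_0$ has asymptotic variance at least $(a'v)^2/(v'\Omega v+\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

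For selection, write $\beta_0=(\beta_{10}',\beta_{20}')'$, where $\beta_{10}$ contains the $q$ nonzero coefficients. Partition $\hat\beta_n$ and $\Omega$ in the same way.

**Theorem 3.3** Assume (C1)–(C3), $\sqrt n\kappa_n\to0$ and $n\kappa_n\to\infty$. Then

(1) (Sparsity) $P(\hat\beta_{2n}=0)\to1$;

(2) (Asymptotic normality) $\sqrt n(\hat\beta_{1n}-\beta_{10})\to N(0,\Omega_{11}^{-1})$ in distribution.

**Proof** The gradient of the quadratic term in (3.2) is $\hat\Omega(b-\tilde\beta)$. Let $U_{n1}$ contain the first $q$ entries of $\sqrt n\,\hat\Omega(\tilde\beta-\beta_0)$, so that $U_{n1}\to N(0,\Omega_{11})$. Let $e_n$ have entries $\mathrm{sign}(\beta_{0j})/|\tilde\beta_j|$, $j\le q$. Define $b^\circ$ by $b_2^\circ=0$ and

$$\sqrt n(b_1^\circ-\beta_{10})=\hat\Omega_{11}^{-1}(U_{n1}-\sqrt n\kappa_ne_n).$$

This vector has the limit stated in (2). With probability tending to 1, $b_1^\circ$ has the signs of $\beta_{10}$, and the first $q$ optimality conditions then hold.

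For $j>q$, the $j$-th entry of the gradient at $b^\circ$ is $O_p(n^{-1/2})$. In contrast, $\sqrt n\kappa_n/|\tilde\beta_j|=n\kappa_n/|\sqrt n\tilde\beta_j|\to\infty$ in probability. So the remaining conditions also hold, and strict convexity gives $P(\hat\beta_n=b^\circ)\to1$. ∎

**Remark** Applying Theorem 3.2 to vectors $v$ supported on the first $q$ coordinates shows that $\Omega_{11}^{-1}$ is the efficiency bound when the zero coefficients are known. The term $\sigma_w^2\Phi_w^2$ in $\|\phi\|^2_{\mathcal H}$ is the cost of estimating the mean paths, and it vanishes at $\beta_0=0$.

## 4 Selection without Group Differences

If all groups have the same mean curve and (C1) holds, Theorem 2.1 shows that no coefficient is identified. Continuity of the paths can restore identification, because the covariate at an early examination is close to its whole history. We now determine how much it restores.

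Fix $0<\alpha\le1$, $p\ge2$, $B\ge p$ and a continuous distribution function $G$ on $(0,\tau]$. Conditions (C1)–(C3) are not assumed. Let $\mathcal P$ consist of the models (2.1) that satisfy the following conditions:

- $C$ has distribution $G$ and is independent of $(W,T,Z)$;
- $\|Z(t)\|$, $\|\beta_0\|$ and $|\lambda_0(t)|$ are at most $B$, and $\mathrm{Var}\,Z(0)\succeq B^{-1}I_p$;
- $\|Z(t)-Z(s)\|\le B|t-s|^\alpha$ for all $s,t\in[0,\tau]$, including times after $T$.

For large $n$, define $h_n$ and $r_n$ by

$$n\,h_n^{2\alpha}\int_0^{h_n}t\,dG(t)=1,\qquad r_n=h_n^\alpha. \tag{4.1}$$

If $G$ has a density of order $t^\gamma$ near zero, with $\gamma>-1$, then

$$r_n\asymp n^{-\alpha/(2\alpha+2+\gamma)}.$$

Let $\mathcal J=\{i:C_i\le h_n\}$. Let $\bar Z$ and $\hat V$ be the empirical mean and covariance of the $Z_i$, $i\in\mathcal J$. Define

$$\check\beta=\hat V^{-1}\frac{\sum_{i\in\mathcal J}(1-\delta_i)(Z_i-\bar Z)}{\sum_{i\in\mathcal J}C_i}.$$

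The adaptive Lasso based on $\check\beta$ minimizes $\frac12\|b-\check\beta\|^2+\kappa_n\sum_j|b_j|/|\check\beta_j|$. It selects variable $j$ exactly when $|\check\beta_j|>\sqrt{\kappa_n}$.

**Theorem 4.1** (1) Assume that $G(t)>0$ for all $t>0$. Then $\|\check\beta-\beta_0\|=O_p(r_n)$ uniformly over $\mathcal P$. If $\kappa_n/r_n^2\to\infty$, the adaptive Lasso selects the true variables with probability tending to 1, uniformly over the models whose nonzero coefficients are at least $2\sqrt{\kappa_n}$ in absolute value.

(2) For every $\varepsilon>0$ there is $c>0$ with the following property. For all large $n$, $\mathcal P$ contains two models with coefficients

$$(1,0,0,\dots,0)'\quad\text{and}\quad(\cos2\varphi,\sin2\varphi,0,\dots,0)',\qquad\varphi=cr_n\le\pi/8,$$

whose samples of size $n$ are within total variation distance $\varepsilon$. Hence no estimator has error $o_p(r_n)$ uniformly over $\mathcal P$. Every selection rule errs with probability at least $(1-\varepsilon)/2$ under one of the two models, although all their nonzero coefficients are at least $cr_n$.

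(3) If $G(t_0)=0$ for some $t_0>0$, two such models with a fixed $\varphi>0$ give exactly the same law of $O$.

**Proof** (1) All bounds below are uniform over $\mathcal P$. Let $\mu=EZ(0)$ and $V=\mathrm{Var}\,Z(0)$. The hazard is bounded, so $P(T<t)=O(t)$. Multiply the martingale by the $\mathcal F_0$-measurable vector $Z(0)-\mu$ and take expectations. This gives

$$E[I(T<t)\{Z(0)-\mu\}]=E\Big[\{Z(0)-\mu\}\int_0^tI(T\ge s)\{\lambda_0(s)+\beta_0'Z(s)\}ds\Big]=tV\beta_0+O(t^{1+\alpha}).$$

Replacing $Z(0)$ by $Z(t)$ on the left changes it by at most $Bt^\alpha P(T<t)$. Hence

$$E[(1-\delta)\{Z(C)-\mu\}\mid C=t]=tV\beta_0+O(t^{1+\alpha}). \tag{4.2}$$

The assumption on $G$ gives $r_n\to0$. Put $\Sigma_n=\sum_{i\in\mathcal J}C_i$. By (4.1), its mean is $r_n^{-2}$ and its variance is at most $h_nr_n^{-2}$. So $r_n^2\Sigma_n\to1$ in probability. Also, $|\mathcal J|\ge\Sigma_n/\tau$.

Condition on the monitoring times. Then $\bar Z-\mu$ and $\hat V-V$ are $O_p(h_n^\alpha+|\mathcal J|^{-1/2})=O_p(r_n)$, and $\sum_{\mathcal J}(1-\delta_i)=O_p(\Sigma_n)$. The vector $(1-\delta_i)(Z_i-\mu)$ has second moment $O(C_i)$. Thus (4.2) gives

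$$\sum_{i\in\mathcal J}(1-\delta_i)(Z_i-\bar Z)=\Sigma_nV\beta_0+O_p(\Sigma_nr_n+\Sigma_n^{1/2}).$$

Dividing by $\Sigma_n$ proves the rate. Selection is correct whenever $\|\check\beta-\beta_0\|<\sqrt{\kappa_n}$, which proves the second claim.

(2) Identify the first two coordinates with the complex plane, so that their inner product is $\mathrm{Re}(\bar\beta z)$. Let the other coordinates be independent random signs, constant in time, with zero coefficients. Let $W$ be independent of everything else.

For $h>0$ and $0<\varphi\le\pi/8$, put

$$\varrho(t)=h\,\frac{\sin\varphi}\varphi+(t-h)\cos\varphi,\qquad t\ge h.$$

Define an angle $\theta$ by $\theta(0)=0$ and

$$\frac{d\theta}{dt}=\begin{cases}2\varphi/h,&t\le h,\\ \sin\varphi/\varrho(t),&t>h.\end{cases}$$

With $\Xi$ uniform on the unit circle, the two models are

$$Z_\pm(t)=e^{\pm\mathrm i\theta(t)}\Xi,\qquad\beta_+=1,\qquad\beta_-=e^{2\mathrm i\varphi},\qquad\lambda_0=2.$$

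In each of them, $T$ has hazard (2.1) given the whole path. This hazard lies in $[1,3]$.

We first check the Hölder condition. Since $\varrho(t)\ge t\cos\varphi$ and $\tan\varphi\le2\varphi$,

$$0\le\frac{d\theta}{dt}\le\frac{2\varphi}{\max(t,h)}\le2\varphi h^{-\alpha}t^{\alpha-1}.$$

Hence $|Z_\pm(t)-Z_\pm(s)|\le2\alpha^{-1}\varphi h^{-\alpha}|t-s|^\alpha$. Both models therefore belong to $\mathcal P$ if $\varphi\le\alpha Bh^\alpha/2$.

In both models, $Z_\pm(C)$ is uniform on the circle and independent of $C$. Given $C=t$ and $Z_\pm(C)=z$, the probability of $\delta=1$ is $e^{-H_\pm(t,z)}$, where

$$H_+=2t+\mathrm{Re}\{e^{-\mathrm i\varphi}\omega(t)z\},\qquad H_-=2t+\mathrm{Re}\{e^{-\mathrm i\varphi}\overline{\omega(t)}z\},$$

$$\omega(t)=e^{\mathrm i\varphi}\int_0^te^{\mathrm i\{\theta(s)-\theta(t)\}}ds.$$

The two laws thus agree at every monitoring time at which $\omega$ is real.

For $t\le h$, direct integration gives

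$$\omega(t)=e^{\mathrm i\varphi(1-t/h)}\,\frac h\varphi\sin\frac{\varphi t}h.$$

So $|\mathrm{Im}\,\omega(t)|\le\varphi t$, and $\omega(h)=\varrho(h)$. For $t>h$, the function $\omega$ solves

$$\frac{d\omega}{dt}=e^{\mathrm i\varphi}-\mathrm i\,\frac{d\theta}{dt}\,\omega.$$

The real function $\varrho$ solves the same equation with the same value at $h$. Hence $\omega=\varrho$ on $[h,\tau]$, and

$$|H_+-H_-|\le2\varphi t\,I(t<h). \tag{4.3}$$

Since $t\le H_\pm\le3t$, we have $e^{-H_-}(1-e^{-H_-})\ge te^{-4\tau}$. The Kullback–Leibler divergence between the two conditional Bernoulli laws is at most their $\chi^2$ divergence. By (4.3), this is at most $4e^{4\tau}\varphi^2t\,I(t<h)$.

Take $h=h_n$ and $\varphi=ch_n^\alpha$. By (4.1), the divergence between the two samples is at most

$$4e^{4\tau}n\varphi^2\int_0^{h_n}t\,dG(t)=4e^{4\tau}c^2.$$

Choose $c$ so that $c\le\alpha B/2$, $c\tau^\alpha\le\pi/8$ and $\sqrt2e^{2\tau}c\le\varepsilon$. Pinsker's inequality then gives the total variation bound.

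The two coefficient vectors have different supports, and $\cos2\varphi\ge\sin2\varphi\ge\varphi$. The conclusions follow because the two error probabilities of any test sum to at least $1-\varepsilon$.

(3) Take $h=t_0$ and $\varphi=ct_0^\alpha$ in the same construction. By (4.3), the two laws of $O$ coincide. ∎

**Remark** The models in the lower bound have external covariates, a known constant baseline hazard and hazards bounded away from zero. Adding these assumptions therefore does not improve the rate.

## 5 Computational Algorithm

The estimator $\tilde\beta$ needs only cell counts, cell moments and two least squares fits with $(K-1)M$ rows. Up to a constant, the quadratic term in (3.2) is $\frac12(b-\tilde\beta)'\hat\Omega(b-\tilde\beta)$. The ADMM algorithm [18], which is also used in [1], therefore has explicit updates. For a step parameter $\rho>0$ they are

$$b^{k+1}=(\hat\Omega+\rho I_p)^{-1}\{\hat\Omega\tilde\beta+\rho(z^k-u^k)\},$$

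$$z_j^{k+1}=\mathrm{sign}(b_j^{k+1}+u_j^k)\Big(|b_j^{k+1}+u_j^k|-\frac{\kappa_n}{\rho|\tilde\beta_j|}\Big)_+,\qquad u^{k+1}=u^k+b^{k+1}-z^{k+1}.$$

By Theorems 3.1 and 3.3, the covariance of the selected coefficients can be estimated by $\hat\Omega_{11}^{-1}/n$.

## 6 Concluding Remarks

Under the conditions above, one examination per subject is enough for root-$n$ estimation and oracle selection, provided that the baseline groups move the mean covariate curves in linearly independent ways. Over the Hölder class, which assumes no such differences, the minimax rate is set by the earliest examinations. This matters for tumorigenicity studies, where few animals are examined early.

Several questions remain. The monitoring time here depends on the covariates only through the group, so the proportional hazards monitoring model of [1, 2] is not covered. The efficiency bound is for unrestricted paths, and a trajectory model may improve on it. The lower bound of Section 4 needs $p\ge2$, and the bandwidth there depends on $\alpha$ and $G$. The results are asymptotic with $p$ fixed, and we have not studied finite-sample performance.
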